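\documentclass[12pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CCC}{\mathbb{C}}
\newcommand{\RRR}{\mathbb{R}}
\newcommand{\FFF}{\mathbb{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\newcommand{\maxrank}{\mathrm{max.rank}}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem*{notation}{Notation}

\begin{document}

\title{The maximal rank of $n\times n\times 3$ tensors over the real and the
complex number field is $7n/4+O(1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every real or complex $n\times n\times3$ tensor has rank at most
$7n/4+10$. No assumption is made on the slices. A known construction gives the
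lower bound $\lfloor 7n/4\rfloor$, so the maximal rank is determined up to an
additive constant over both fields.
\end{abstract}

\section{Introduction}

Three-way arrays occur as data in statistics and as families of bilinear forms in
complexity theory. Let $\FFF$ be $\RRR$ or $\CCC$. We write an $m\times n\times p$
tensor over $\FFF$ as a list $(A_1;\cdots;A_p)$ of $m\times n$ matrices. Its rank is
the least number of rank one matrices over $\FFF$ whose span contains all the $A_i$.
The largest rank in a given format is denoted by $\maxrank_\FFF(m,n,p)$. It is the
number of components that a model needs in order to represent every array of that
format exactly.

For two slices, the Kronecker canonical form gives
$\maxrank_\FFF(n,n,2)=\lfloor3n/2\rfloor$; see Ja'Ja'~\cite{JaJa} and Sumi, Miyazaki and
Sakata~\cite{SMS-pencil}. For three slices there is no such classification. Atkinson and
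Stephens~\cite{AS} proved $\maxrank_\CCC(n,n,3)\le 2n$ and stated the bound $2n-1$;
see also Atkinson and Lloyd~\cite{AL}. Sumi, Miyazaki and Sakata~\cite{SMS} proved the
bound $2n$ over $\RRR$ and the bound $2n-1$ over $\CCC$. They obtained $2n-1$ over
$\RRR$ when the span of the slices contains a non-zero singular matrix.
On the other side, the generic rank is $3n/2+O(1)$ by Strassen~\cite{Strassen},
and a construction of Alexeev, Forbes and Tsimerman~\cite{AFT} gives rank $7n/4$ when
$4$ divides $n$. Recently Buczy\'nski and Micha{\l}ek~\cite{BM} showed that the maximal
rank is asymptotic to the generic rank when all three sizes grow in fixed proportions.
Their theorem does not cover a fixed number of slices, and we know of no published
improvement of the coefficient $2$ for three slices.

The purpose of this paper is to determine this coefficient. We prove that
\[
 \lfloor 7n/4\rfloor\le\maxrank_\FFF(n,n,3)\le 7n/4+10
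\]
for every $n$ and for both fields (Theorem~\ref{thm:main}). Thus the bound $2n-1$ is
not attained for $n\ge45$, and the ratio of the maximal to the generic rank tends to $7/6$.

As in \cite{AS,SMS}, we split a tensor $(A;B;C)$ into a diagonalizable tensor and a
tensor with two slices. Our diagonalizable part is, up to bounded rank,
$(A;\Theta A;\Theta^2A)$. The operator $\Theta$ is chosen so that this part agrees with
the given tensor on many rows and columns. The remaining pencil is then
smaller, and we control its Kronecker form by counting dimensions.
Singular slices contribute through the pencil induced on $\ker A$.

In Section~\ref{sec:prelim} we collect facts on pencils and on general subspaces.
In Section~\ref{sec:subtract} we carry out the construction under explicit numerical
hypotheses (Theorem~\ref{thm:tech}). In Section~\ref{sec:main} we reduce an arbitrary
$n\times n\times3$ tensor to these hypotheses.

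\section{Preliminaries}\label{sec:prelim}

\begin{notation}
\begin{enumerate}
\item Tensors have entries in $\FFF$, and tensor rank is taken over $\FFF$.
Kernels, images and dimensions are taken over $\CCC$. An object is \emph{rational} if it
is defined over $\FFF$. A \emph{general} choice is a rational point of a suitable non-empty
Zariski open set.
\item A \emph{slice} of $T=(A_1;A_2;A_3)$ is a combination $\sum\varphi_iA_i$ with
$0\ne\varphi\in\CCC^3$. A slice is always taken together with its coefficient vector.
Rationality and linear independence of slices refer to these vectors.
\item A \emph{plane} $\Sigma$ is a two-dimensional space of slices. Its common right kernel
is $W_\Sigma$ and its common left kernel is $V_\Sigma$. The planes form a projective plane,
on which $\dim W_\Sigma$ and $\dim V_\Sigma$ are upper semicontinuous. The planes
containing a slice $A$ form a line $L_A$.
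\item $T$ is \emph{reduced} if the common right kernel and the common left kernel of
all slices are zero.
\end{enumerate}
\end{notation}

\begin{lemma}\label{lem:basic}
Let $T$ be an $m\times n\times3$ tensor, and let $W\subset\CCC^n$ and $U\subset\CCC^m$ be
rational subspaces.
\begin{enumerate}
\item Every plane contains a rational slice.
\item If every rational slice induces a map $W\to\CCC^m/U$ of rank at least $\rho$, then
every slice induces a map of rank at least $\rho/2$.
\item Let $\Pi:\CCC^m\to\CCC^m/U$ be the projection. If $V_\Sigma\to U^*$ is surjective for a
rational plane $\Sigma$, then $\rank_\FFF T\le\rank_\FFF\Pi T+\dim U$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1) and (2) we may assume $\FFF=\RRR$. A complex plane in $\CCC^3$ meets $\RRR^3$
non-trivially. For a slice $M$, one of $M+\bar M$ and $i(M-\bar M)$ is a rational slice.
This proves (1) and (2). For (3), take a rational basis $u_i$ of $U$ and rational
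$v_i\in V_\Sigma$ dual to it. Each row $v_iT$ has rank at most one, and
$T-\sum u_i(v_iT)$ is isomorphic to $\Pi T$ with zero rows added.
\end{proof}

\begin{definition}
Let $P=(B;C)$ be a pencil over $\FFF$, with members $P_u$, $u\in\mathbb P^1(\CCC)$. Put
\[
 Y_u(P)=\begin{cases}
 \im P_u+B\ker P_u+C\ker P_u&\text{if $u$ is rational,}\\
 \im P_u&\text{otherwise,}\end{cases}
 \qquad \varepsilon(P)=\min_u\dim Y_u(P).
\]
\end{definition}

\begin{lemma}\label{lem:pencil}
Let $P=(B;C)$ have $n$ columns. Put $a=\dim(\im B+\im C)$ and $b=n-\dim(\ker B\cap\ker C)$.
\begin{enumerate}
\item $\rank_\FFF P=a+b-\varepsilon(P)$, and $a,b\le2\varepsilon(P)$.
\item If $b=n$, then $\dim\ker P_u\le\varepsilon(P)$ and
$a+\dim\ker P_u\le n+\varepsilon(P)$ for all $u$.
\item $Y_u(P)=\im P_u$ for all but finitely many $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Apart from zero rows and columns, the Kronecker form of $P$ consists of $\ell$ blocks of
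size $i\times(i+1)$, $\ell'$ blocks of size $(i+1)\times i$, and a regular part of size $\rho$.
Let $\sigma\ge\ell+\ell'$ be the sum of the numbers $i$. Then $a=\sigma+\rho+\ell'$ and
$b=\sigma+\rho+\ell$. Let $j_u$ be the number of Jordan blocks at $u$. Let $\nu_u$ be the
number of those of size at least two if $u$ is rational, and $\nu_u=j_u$ otherwise.
Put $\nu=\max\nu_u$. The rank formula for pencils (\cite{JaJa},
\cite[Theorem~3.8]{SMS-pencil}) states that $\rank_\FFF P=a+\ell+\nu$.

Checking each block gives (3) and $\dim Y_u(P)=\sigma+\rho-\nu_u$. Hence
$\varepsilon(P)=\sigma+\rho-\nu$. Non-rational eigenvalues occur in conjugate pairs, so
$2\nu\le\rho$ and $j_u+\nu\le\rho$ for every $u$. This gives (1). It also gives (2), because
$\dim\ker P_u=\ell+j_u$ when $b=n$.
\end{proof}

We often use the following form of the theorem on dimensions of fibres. Suppose that each
point of a constructible set $\mathcal Z$ imposes a condition of codimension at least $c$
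on a point of an irreducible variety. Then the conditions satisfied by a general point
form a subset of $\mathcal Z$ of dimension at most $\dim\mathcal Z-c$.

\begin{lemma}\label{lem:general}
Let $\Phi_\tau$ be linear maps on $W^j=W\otimes\CCC^j$ whose kernels form a constructible
family with at most $\pi$ parameters. Let $K\subset W$ be a general subspace of dimension $s$.
Then the following hold for all $\tau$.
\begin{enumerate}
\item If $j=1$ and $\pi\le3$, then $\rank\Phi_\tau|_K\ge\min(s,\rank\Phi_\tau)-1$.
If $\pi=0$, the term $-1$ can be omitted.
\item Suppose that each $\Phi_\tau$ has rank at least $r_i$ on $W\otimes S$ for every
$i$-dimensional $S\subset\CCC^j$. Then
\[
 \dim(K^j\cap\ker\Phi_\tau)\le\max\bigl(\{0\}\cup\{\pi+i(j-i)+is-r_i\mid 1\le i\le j\}\bigr).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(1) For fixed $\tau$, a loss of $i$ in rank is a Schubert condition of codimension at
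least $i^2$ on $K$.
(2) Put $N=\dim W$. A $j$-tuple which spans a space of dimension $i$ lies in $W\otimes S$
for some $i$-dimensional $S$. Such tuples in $\ker\Phi_\tau$, taken together with $\tau$,
form a set of dimension at most $\pi+i(j-i)+iN-r_i$. Each of them lies in $K^j$ on a set
of codimension $i(N-s)$.
\end{proof}

\section{Subtracting a diagonalizable tensor}\label{sec:subtract}

Let $T$ be an $m\times n\times3$ tensor and $A$ a rational slice. Complete $A$ to a rational
basis $A,B,C$ of the slices. Put $H=\im A$, $h=\rank A$ and $k=n-h$. Let $V_0$ be the left
kernel of $A$, and let $Q$ be the restriction of the pencil $(B;C)$ to $\ker A$. Set
\[
 V'=\{v\mid vB\text{ and }vC\text{ vanish on }\ker A\},\qquad
 W'=\{w\mid Bw,\,Cw\in H\}.
\]
The following numbers do not depend on $B$ and $C$:
\begin{gather*}
 \alpha=\operatorname{codim}V'=\dim(B\ker A+C\ker A),\qquad
 \gamma=\operatorname{codim}W'=\dim(V_0B+V_0C),\\
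 x=\max_{\Sigma\in L_A}\dim W_\Sigma,\qquad x_0=\min_{\Sigma\in L_A}\dim W_\Sigma,\qquad
 y=\max_{\Sigma\in L_A}\dim V_\Sigma,\\
 \kappa=\varepsilon(Q),\qquad \kappa'=m-h-y,\qquad
 r=\text{the largest rank of a slice}.
\end{gather*}
Note that $\dim V_0M\ge\kappa'$ for each slice $M$ which is not a multiple of $A$.
If $T$ is reduced, Lemma~\ref{lem:pencil} gives
\begin{equation}\label{eq:right}
 \alpha\le2\kappa,\qquad k\le2\kappa,\qquad x\le\kappa,\qquad \alpha+x\le k+\kappa .
\end{equation}
For $\Sigma\in L_A$, the space $V_\Sigma$ gives $\dim V_\Sigma$ independent elements of the kernel of
$V_0^2\ni(v,v')\mapsto vB+v'C$. If $\Sigma$ is not rational, its conjugate gives as many again,
and $V_\Sigma\cap V_{\bar\Sigma}=0$ when $T$ is reduced. Hence, for reduced $T$,
\begin{equation}\label{eq:left}
\begin{gathered}
 \gamma\le2\kappa'+y;\\
 \gamma\le2\kappa'\ \text{ and }\ 2y\le m-h\quad\text{if $y$ is attained at a non-rational plane.}
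\end{gathered}
\end{equation}

\begin{thm}\label{thm:tech}
Let $d\ge1$ be an integer, and suppose that every slice which is not a multiple of $A$ has
rank at least $d$. Then
\[
 \rank_\FFF T\le m+n-d+7
\]
in each of the following two cases.
\begin{itemize}
\item[\rm(I)] $\kappa\ge d$, and either $\kappa'\ge d$, or $A$ is injective on a rational
$d$-dimensional subspace of $W_\Sigma$ for some rational plane $\Sigma\notin L_A$.
\item[\rm(II)] $T$ is reduced, $n\ge4d+2$, and there are integers $0\le s_0,s_0'\le d$ such that
the following hold with $p=\min(\kappa,d-s_0')$.
\begin{itemize}
\item[\rm(a)] Infinitely many rational planes outside $L_A$ satisfy $\dim W_\Sigma\ge s_0$, and
infinitely many satisfy $\dim V_\Sigma\ge s_0'$.
\item[\rm(b)] $\gamma\le2\kappa'+s_0'+2$.
\item[\rm(c)] Every rational slice has rank at least $\max(2d,\,4d-2p-s_0-s_0')+4$.
\item[\rm(d)] $m-y\ge4d+2-p-s_0-s_0'$.
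\item[\rm(e)] $r=m$ or $x_0\le2s_0+2(r-h)$.
\end{itemize}
\end{itemize}
\end{thm}

The proof occupies the rest of this section. We first choose $B$ and $C$. Fix a rational
matrix $A^-$ with $AA^-A=A$, and put
\[
 \Sigma_\lambda=\langle B-\lambda A,\ C-\lambda B\rangle,\qquad
 \mathcal H=\begin{pmatrix}A&B\\B&C\end{pmatrix},\qquad
 \delta=\dim\bigl(V_0B+V'(BA^-B-C)\bigr).
\]

\begin{lemma}\label{lem:basis}
In case {\rm(II)} there are rational $B$, $C$ and $\lambda_0\ne\lambda_1$ in $\FFF$ such that
$\dim W_{\Sigma_{\lambda_0}}\ge s_0$, $\dim V_{\Sigma_{\lambda_1}}\ge s_0'$, and
\begin{enumerate}
\item $\dim W_{\Sigma_\lambda}\le x$ and $\dim V_{\Sigma_\lambda}\le y$ for all $\lambda\in\CCC$;
\item $\rank\binom AB=n-x_0$ and $\rank\mathcal H\ge2r$;
\item $2\delta\ge h-\alpha+\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that each of (1)--(3) holds on a non-empty open set of pairs $(B,C)$.
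A plane outside $L_A$ is the kernel of a linear form $f$ on the slices with $f(A)=1$.
It equals $\Sigma_\lambda$ if and only if $f(B)=\lambda$ and $f(C)=\lambda^2$. So the planes
$\Sigma_\lambda$ form a parabola. The planes with $\dim W_\Sigma>x$ or $\dim V_\Sigma>y$ form a
closed set disjoint from the line $L_A$. This set is finite, and a general parabola avoids
it. This gives (1).

The first part of (2) is the definition of $x_0$. For the second part, take a large multiple
of a slice of rank $r$ as $B$.

For (3), replacing $C$ by a large multiple shows that it is enough to treat
$\delta'=\dim(V_0B+V'C)$. Put $j=\dim(V_0\cap V')$. Taking $C$ near $A$ shows that
$\delta'\ge\dim V'A=m-\alpha-j$ for general $C$. We also have
$\delta'\ge\dim(V_0B+(V_0\cap V')C)\ge\gamma-(m-h-j)$. Adding the two inequalities gives (3).

By (a) there are irreducible curves $\Gamma,\Gamma'\ne L_A$, each with infinitely many rational
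points, on which $\dim W_\Sigma\ge s_0$ and $\dim V_\Sigma\ge s_0'$ respectively. Consider the
tuples $(B,C,\lambda_0,\lambda_1)$ with $\lambda_0\ne\lambda_1$, $\Sigma_{\lambda_0}\in\Gamma$ and
$\Sigma_{\lambda_1}\in\Gamma'$. They form an open subset of an affine bundle over an open subset
of $\Gamma\times\Gamma'\times\CCC^2$. Hence they form an irreducible variety with dense rational
points. This variety dominates the space of pairs $(B,C)$, since a general parabola meets
each of the two curves in at least two points outside $L_A$. So it has a rational point
satisfying (1)--(3).
\end{proof}

In case (II), choose rational subspaces $K_0\subset W_{\Sigma_{\lambda_0}}$ and
$K_0'\subset V_{\Sigma_{\lambda_1}}$ of dimensions $s_0$ and $s_0'$. Since $T$ is reduced, $A$ is
injective on both. Put
\[
 s'=d-s_0'-p,\quad
 q=\min\Bigl(d-s_0,\ \max\bigl(0,\ \kappa'-s',\ \lceil(\gamma-s_0'-2)/2\rceil\bigr)\Bigr),\quad
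 s=d-s_0-q .
\]
In case (I), put $p=d$, $s=s'=s_0'=0$, $K_0'=0$, $\lambda_0=0$ and $\lambda_1=1$.
If $\kappa'\ge d$, put $q=d$, $s_0=0$ and $K_0=0$. Otherwise put $q=0$ and $s_0=d$, let $B,C$ be a
rational basis of the given plane, and let $K_0$ be the given subspace.
In all cases (using (b) in case (II)) we have
\begin{equation}\label{eq:sum}
 0\le p\le\kappa,\qquad 0\le q\le\kappa',\qquad p+s_0'+s'=q+s_0+s=d .
\end{equation}
Put $c=\gamma+2s'$. The next lemma is void in case (I).

\begin{lemma}\label{lem:num}
If $s+s'>0$, then $h\ge2d+s$. If $s'>0$, then
\begin{itemize}
\item[\rm(N1)] every rational slice has rank at least $\alpha+s_0'+2s'+4$, and $h\ge\alpha+s_0'+3s'$;
\item[\rm(N2)] $n-x-\alpha\ge d+s+s'$;
\item[\rm(N3)] $\delta\ge q+s'$.
\end{itemize}
If $s>0$, then
\begin{itemize}
\item[\rm(N4)] every rational slice has rank at least $c+s_0+2s+2$;
\item[\rm(N5)] $\max(n-x_0,\,2r-c)\ge h+s+p$ and $\max(n-x_0-c,\,2r-2c)\ge3s+s_0+p$.
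\end{itemize}
\end{lemma}
\begin{proof}
If $s=0$, then $h\ge2d$ by (c). If $s>0$, then $\kappa'\le q+s'$, so
$h=m-y-\kappa'\ge2d+s$ by (d) and \eqref{eq:sum}.

Let $s'>0$. Then $p=\kappa$, so $\alpha,k\le2p$ by \eqref{eq:right}. Hence
$h-\alpha\ge4d-4p=4s'+4s_0'$ and $2d\ge\alpha+2s'+2s_0'$. With (c) this gives (N1).
By \eqref{eq:right}, $n-x-\alpha\ge h-p\ge2d+s-p$, which gives (N2).
If $q\le\kappa'-s'$, then (N3) follows from $\delta\ge\dim V_0B\ge\kappa'$. Otherwise
$q\le\gamma/2$, and Lemma~\ref{lem:basis}(3) gives $\delta\ge2s'+\gamma/2$.

Let $s>0$. Then $\gamma\le2q+s_0'+2$, so
\begin{equation}\label{eq:c}
 c+s_0+2s\le4d+2-2p-s_0-s_0' .
\end{equation}
Now (N4) follows from (c). If $r=m$, then $r\ge c+s_0+2s+p$ by (d) and \eqref{eq:c}, and (N5)
follows. Otherwise (e), \eqref{eq:c} and $n\ge4d+2$ give
$(n-x_0)+(2r-c)\ge2(h+s+p)$. This proves the first part of (N5). Subtracting $2c$ and
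using $h-c\ge2s+s_0$ proves the second.
\end{proof}

We now choose the rows and columns on which $T$ will be matched. Let $K'\subset V'$ be a
general subspace of dimension $s'$. Suppose that $s'>0$. By (N1) and Lemma~\ref{lem:basic},
on $V'$ and modulo $K_0'A$, every slice has rank at least $s'+2$, every plane contains a slice
of rank at least $2s'+4$, and $A$ has rank at least $3s'$. By Lemma~\ref{lem:general}(2),
\begin{equation}\label{eq:Kprime}
 \dim(K_0'A+K'A+K'B+K'C)=s_0'+3s' .
\end{equation}
This is also true for $s'=0$. Let $W''$ be the space of all $w\in W'$ such that
\begin{equation}\label{eq:iso}
 vBA^-Bw=vCw,\qquad vBA^-Cw=vCA^-Bw
\end{equation}
for all $v\in K'$. (The second equation involves the commutator used by
Strassen~\cite{Strassen}.) The codimension of $W''$ in $\CCC^n$ is at most $c$. By (N4) and
Lemma~\ref{lem:basic}, if $s>0$ then on $W''$ and modulo $AK_0$,
\begin{equation}\label{eq:ranks}
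 \begin{gathered}
 \text{every slice has rank at least $s+1$, and}\\
 \text{every plane contains a slice of rank at least $2s+2$.}
 \end{gathered}
\end{equation}
Let $K\subset W''$ be a general subspace of dimension $s$. Put $\bar K=K_0+K$ and
$\bar K'=K_0'+K'$. By Lemma~\ref{lem:general}(2), the space
\[
 D=AK_0+AK+BK\subset H
\]
has dimension $s_0+2s$. Equations \eqref{eq:iso} hold for all $v\in\bar K'$ and $w\in\bar K$.
Indeed, $Bw=\lambda_0Aw$ and $Cw=\lambda_0^2Aw$ for $w\in K_0$, and similarly for $v\in K_0'$.

For $v\in V'$ define linear forms on $H$ by
\[
 f_v^0(z)=vz,\qquad f_v^1(z)=vBA^-z,\qquad f_v^2(z)=vCA^-z .
\]
Consider the operators $\Theta:H\to H$ satisfying
\begin{equation}\label{eq:theta}
 \Theta Aw=Bw,\quad\Theta Bw=Cw\quad(w\in\bar K),\qquad
 f^0_v\Theta=f^1_v,\quad f^1_v\Theta=f^2_v\quad(v\in\bar K').
\end{equation}
These equations prescribe $\Theta$ on $D$, and they prescribe its composites with $s_0'+2s'$
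independent linear forms. The two prescriptions are compatible by \eqref{eq:iso}.
So the solutions form a rational affine space with direction space
$\operatorname{Hom}(H/D,H')$, where $H'$ is the common kernel of those forms and
\[
 h'=\dim H'=h-s_0'-2s' .
\]
In particular, prescribing the values of $\Theta$ on $j$ vectors which are independent modulo
$D$ is either impossible or a condition of codimension $jh'$.

Take a general solution $\Theta$, and put
\[
 T'=(A;\Theta A;\Theta^2A),\qquad P=(B-\Theta A;\ C-\Theta^2A).
\]
Then $\rank_\FFF T\le\rank_\FFF T'+\rank_\FFF P$. Hence the next two lemmas prove
Theorem~\ref{thm:tech}.

\begin{lemma}
$\rank_\FFF T'\le h+3$.
\end{lemma}
\begin{proof}
Let $H_1\subset H$ be the subspace annihilated by $K_0'$. It contains $AK_0$, because
$\lambda_0\ne\lambda_1$. The operator $\Theta$ acts on $AK_0$ as $\lambda_0$ and on $H/H_1$ as $\lambda_1$.
We claim that the eigenspaces of the induced operator $\bar\Theta$ on $H_1/AK_0$ have dimension
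at most one.

Suppose that $z\in H_1$ and $(\Theta-\lambda)z=z_0\in AK_0$. Then
\[
 (f_v^1-\lambda f_v^0)(z)=f_v^0(z_0),\qquad (f_v^2-\lambda f_v^1)(z)=f_v^1(z_0)\qquad(v\in K').
\]
By \eqref{eq:Kprime}, the possible triples $(\lambda,z_0,z)$ form a set of dimension at most
$1+s_0+h'$. Each triple with $z\notin D$ imposes $h'$ conditions on $\Theta$. So the eigenvectors
outside $D$ form a set of dimension at most one modulo $AK_0$.
If $z\in D$, write $z\equiv Aw_1+Bw_2$ modulo $AK_0$, with $w_1,w_2\in K$. Then
$(B-\lambda A)w_1+(C-\lambda B)w_2\in AK_0$. By \eqref{eq:ranks} and Lemma~\ref{lem:general}(2), the
solutions form a space of dimension at most one. This proves the claim.

Thus $\bar\Theta$ is similar over $\FFF$ to a companion matrix. By changing one column of this
matrix, we can give it distinct eigenvalues in $\FFF\setminus\{\lambda_0,\lambda_1\}$. Lifting this
change, we obtain a rational $\Theta_1$ which is diagonalizable over $\FFF$ and satisfies
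$\rank(\Theta_1-\Theta)\le1$. The tensor $(A;\Theta_1A;\Theta_1^2A)$ has rank at most $h$, and
$\rank(\Theta_1^2-\Theta^2)\le2$. The lemma follows.
\end{proof}

\begin{lemma}
$\rank_\FFF P\le m+n-h-d+4$.
\end{lemma}
\begin{proof}
By \eqref{eq:theta}, $P\bar K=0$ and $\bar K'P=0$. By Lemma~\ref{lem:pencil}(1) and \eqref{eq:sum},
it is enough to prove $\varepsilon(P)\ge h+p-s_0-s-4$.

The restriction of $P$ to $\ker A$ is $Q$. For $u\in\mathbb P^1(\CCC)$ put
\[
 Y=Y_u(Q),\qquad e=\dim Y\ge p,\qquad X=\{Aw\mid P_uw\in Y\}.
\]
Then $Y\subset Y_u(P)$, $P_u\ker A\subset Y$ and $A\bar K\subset X$. Hence
$\dim Y_u(P)\ge\dim(\im P_u+Y)=e+h-\dim X$. So it is enough to show, for every $u$, that
\begin{equation}\label{eq:goal}
 \dim X/A\bar K\le e-p+4 .
\end{equation}
We divide $X$ into constructible pieces, each stable under translation by $A\bar K$, and bound
the dimension of each piece modulo $A\bar K$.

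First consider the members
\[
 P_t=C_t-\Theta_t^2A,\quad\text{where}\quad
 \Theta_t=\Theta-t,\quad B_t=B-tA,\quad C_t=C-2tB+t^2A\quad(t\in\CCC).
\]
By Lemma~\ref{lem:pencil}(3), the spaces $Y$ form a constructible family. In the counts below,
$t$ ranges over the values with a given $e$ and contributes at most one parameter. Put
\[
 \mathcal L=\{(Aw,\ C_tw+z_1)\mid w\in\CCC^n,\ z_1\in Y\}\cap(H\times H).
\]
Before the intersection is taken, this space has dimension $h+e$. Since
$\dim V_0C_t\ge\kappa'\ge q$, we have $\dim\mathcal L\le h+e-q$. If $z\in X$, then
$(z,\Theta_t^2z)\in\mathcal L$.

\medskip\noindent\emph{Piece 1: $z$ and $\Theta z$ are independent modulo $D$.}
Put $z'=\Theta_tz$ and $z''=\Theta_tz'$. By \eqref{eq:theta}, the pair $(z,z'')$ determines
$f_v^0(z')$ for $v\in\bar K'$. It also determines $f_v^1(z')$ and $(f_v^2-tf_v^1)(z')$ for $v\in K'$.
These are $s_0'+3s'$ independent conditions on $z'$, by \eqref{eq:Kprime}. So the possible data
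$(t,z,z',z'')$ form a set of dimension at most $1+(h+e-q)+(h'-s')$. Each datum imposes $2h'$
conditions on $\Theta$. Hence the piece has dimension at most $1+e-q+s_0'+s'$. Modulo $A\bar K$
this is $e-p+1$, by \eqref{eq:sum}.

\medskip\noindent\emph{Piece 2: $z\notin D$ and $(\Theta-\lambda)z\in D$ for some $\lambda$.}
After changing $z$ by an element of $AK$, we may assume that $(\Theta-\lambda)z=Aw_1$ with
$w_1\in\bar K$. Write $z=Aw$, and put $\mu=2t-\lambda$ and $M=C-(\lambda+\mu)B+\lambda\mu A$.
Since $\Theta_t^2=(\Theta-\mu)(\Theta-\lambda)+(\lambda-t)^2$, we get
\begin{equation}\label{eq:border}
 Mw-(B-\mu A)w_1\in Y,\qquad v(B-\lambda A)w-vAw_1=0\quad(v\in K').
\end{equation}
These conditions depend only on $(z,w_1)$ and do not involve $\Theta$.

Put $g=\rank M\ge d$. Let $g_1$ be the rank of $B-\mu A$ from $K$ to $\CCC^m/\im M$, and let $g_2$ be the
rank of the pairing $B-\lambda A$ on $K'\times\ker M$. Then \eqref{eq:border} is a linear system of rank
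at least $g+g_1+g_2-e$. We claim that
\begin{equation}\label{eq:g}
 g+g_1+g_2\ge d+s+s'-2 .
\end{equation}
If $s>0$, then $M$ and $B-\mu A$ span $\Sigma_\mu$. So Lemma~\ref{lem:basis}(1) and (N4) give
\[
 \dim(\im M+(B-\mu A)W'')\ge m-y-c=h+\kappa'-c\ge d+s .
\]
Hence $g+g_1\ge d+s-1$ by Lemma~\ref{lem:general}(1). This inequality is also true if $s=0$.
If $s'>0$, then $M$ and $B-\lambda A$ span $\Sigma_\lambda$. So the rows of $M$ together with
$V'(B-\lambda A)$ span a space of dimension at least $n-x-\alpha\ge d+s+s'$, by (N2).
By Lemma~\ref{lem:general}(1), either $g_2\ge s'-1$ or $g+g_2\ge d+s+s'-1$. This proves \eqref{eq:g}.

The data $(t,\lambda,z,w_1)$ therefore form a set of dimension at most
$2+h+(s_0+s)+e-(d+s+s'-2)$. Each datum imposes $h'$ conditions on $\Theta$. The resulting set of
vectors $z$ is stable under translation by $AK_0$. So modulo $A\bar K$ the piece has dimension at
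most $4+e+h-h'-d-s'=e-p+4$.

\medskip
If $s=0$, then $D=A\bar K$ and the next two pieces contribute nothing. So assume $s>0$.

\medskip\noindent\emph{Piece 3: $z\in D$ and $\Theta z\notin D$.}
We may take $z=B_tw_0$ with $w_0\in K$. Then $\Theta_tz=C_tw_0$, and $z''=\Theta_tC_tw_0$ lies in a coset
of $Y$ determined by $t$ and $w_0$. The data $(t,w_0,z'')$ form a set of dimension at most $1+s+e$,
and each imposes $h'$ conditions on $\Theta$. Since $h\ge2d+s$, we have $h'\ge s+p$. So the piece
contributes at most $e-p+1$.

\medskip\noindent\emph{Piece 4: $z\in D$ and $\Theta z\in D$.}
Again take $z=B_tw_0$ with $w_0\in K$. Write $C_tw_0=Aw_1+B_tw_2+Aw_3$ with $w_1,w_2\in K$ and
$w_3\in K_0$. Then $\Theta_t^2z=B_tw_1+C_tw_2+(\lambda_0-t)Aw_3$. So $(w_0,w_1,w_2)$ lies in the kernel of
the map on $(W'')^3$ given by
\[
 \Phi_t(w_0,w_1,w_2)=\bigl(C_tw_0-Aw_1-B_tw_2,\ \ C_tA^-B_tw_0-B_tw_1-C_tw_2\bigr),
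\]
taken modulo the pairs $(Aw_3,(\lambda_0-t)Aw_3+z_1)$ with $w_3\in K_0$ and $z_1\in Y$.
We apply Lemma~\ref{lem:general}(2). By \eqref{eq:ranks}, the first component allows us to take
$r_1=s+1$ and $r_2=2s+2$. The matrix
$\left(\begin{smallmatrix}A&B_t\\B_t&C_t\end{smallmatrix}\right)$ has the same rank on $(W'')^2$ as
$\mathcal H$. By Lemma~\ref{lem:basis}(2) and (N5), this rank is at least
\[
 \max(n-x_0-c,\,2r-2c)\ge3s+s_0+p .
\]
Setting $w_0=0$, we see that we can take $r_3=3s+p-e$. So the piece contributes at most $e-p+2$.

\medskip
It remains to consider the member $P_\infty=B-\Theta A$.

\medskip\noindent\emph{Piece 5: $z\notin D$.}
The pair $(z,z')=(z,\Theta z)$ lies in the space $\{(Aw,Bw+z_1)\mid w\in\CCC^n,\ z_1\in Y\}$, which has
dimension $h+e$. It satisfies $V_0z'=0$ and $vBA^-z'=vCA^-z$ for $v\in K'$. On the pairs $(Aw,Bw)$, these
conditions read $V_0Bw=0$ and $K'(BA^-B-C)w=0$. Since $K'$ is general, they have rank
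$\min(\dim V_0B+s',\delta)$. This is at least $q+s'$, by (N3) if $s'>0$ and by \eqref{eq:sum} if $s'=0$.
Each pair imposes $h'$ conditions on $\Theta$. So the piece has dimension at most $h+e-q-s'-h'$.
Modulo $A\bar K$ this is $e-p$.

\medskip\noindent\emph{Piece 6: $z\in D$.}
We may assume that $s>0$ and $z=Bw_0$ with $w_0\in K$. Then $Aw=Bw_0$ and $Bw-Cw_0\in Y$ for some $w$.
By Lemma~\ref{lem:basis}(2) and (N5), the map $(w,w_0)\mapsto(Aw-Bw_0,\,Bw-Cw_0)$ on $\CCC^n\times W''$
has rank at least $\max(n-x_0,2r-c)\ge h+s+p$. Taking the second component modulo $Y$ lowers the
rank by at most $e$, and the resulting map has rank $h$ on $\CCC^n\times0$. So the admissible $w_0$
form a subspace of $W''$ of codimension at least $s+p-e$. The general subspace $K$ meets it in
dimension at most $e-p$.

\medskip
This proves \eqref{eq:goal} for all $u$.
\end{proof}

\section{$\maxrank(n,n,3)$}\label{sec:main}

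In this section we prove the main theorem.

\begin{thm}\label{thm:main}
For $\FFF=\RRR,\CCC$ and every $n\ge1$,
\[
 \left\lfloor\frac{7n}4\right\rfloor\le\maxrank_\FFF(n,n,3)\le\frac{7n}4+10 .
\]
\end{thm}

We begin with the lower bound. It is the construction of \cite[Lemma~5.2]{AFT}, applied to a
pencil which need not be square.

\begin{lemma}\label{lem:lower}
$\maxrank_\FFF(n,n,3)\ge\lfloor7n/4\rfloor$.
\end{lemma}
\begin{proof}
Put $a=\lfloor n/2\rfloor$ and $b=\lceil n/2\rceil$. By \cite[Theorem~3.1]{SMS-pencil} there is an
$a\times b\times2$ tensor $(P_1;P_2)$ of rank $a+\lfloor b/2\rfloor=\lfloor3n/4\rfloor$. With $E_j$ the identity
matrix of size $j$, consider
\[
 \left(\begin{pmatrix}P_1&O\\O&O\end{pmatrix};\begin{pmatrix}P_2&O\\O&O\end{pmatrix};
 \begin{pmatrix}O&E_a\\E_b&O\end{pmatrix}\right).
\]
The substitution method \cite[Corollary~B.2]{AFT} says that $j$ linearly independent layers can
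be removed, after adding suitable combinations of them to the other layers, so that the rank drops
by at least $j$. Apply it to the last $a$ columns and then to the last $b$ rows. What remains
has the form $(P_1;P_2;\ast)$. So the rank is at least $n+\lfloor3n/4\rfloor$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound $2n$ of \cite[Theorem~3.4]{SMS} settles the case $n\le40$. Let $n>40$ and
$d=\lfloor(n-5)/4\rfloor$. Since $d\ge n/4-2$, it is enough to prove
\[
 \rank_\FFF T\le2n-d+8
\]
for every $n\times n\times3$ tensor $T$. We may assume that $T$ is reduced. Indeed, after changing
bases we can replace zero columns, and then zero rows, by general ones, and this does not lower the
rank. In each case below we assume that the previous cases do not occur.

\medskip\noindent\emph{Case 1: some slice $M$ has rank at most $d$.}
If $M$ is a multiple of a rational slice, then Lemma~\ref{lem:pencil}(1) gives
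$\rank_\FFF T\le3n/2+d\le2n-d$. Otherwise $\FFF=\RRR$, and the real and imaginary parts of $M$ are
independent slices. They lie in the span of $3d$ real matrices of rank one, since a complex product
can be computed with three real products. So $\rank_\FFF T\le n+3d\le2n-d$.

\medskip\noindent\emph{Case 2: there are rational planes $\Sigma,\Sigma'$ with $\dim W_\Sigma\ge d$ and
$\dim V_{\Sigma'}\ge d$.}
Take a rational slice $A$ which lies in neither plane. It is injective on $W_\Sigma$ and on $V_{\Sigma'}$.
Let $K_0\subset W_\Sigma$ be a rational subspace of dimension $d$. If $h<2d$, then $\kappa\ge k/2\ge d$ and
Theorem~\ref{thm:tech}(I) applies.

Suppose that $h\ge2d$. Let $Z\subset\CCC^n$ be a general subspace of dimension $d$. Put $U=AZ$, and let $\Pi$
be the projection modulo $U$. Then $\dim U=d$, $U\cap AK_0=0$, and $V_{\Sigma'}\to U^*$ is surjective.
Apply Lemma~\ref{lem:general}(2) to the maps $(w_1,w_2)\mapsto Aw_1+Mw_2$, where $M$ runs through the
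members of $(B;C)$. We can take $\pi=1$, $r_1=d+1$ and $r_2=2d$. It follows that $\Pi M$ has rank at least
$d-1$ on $Z$ for every slice $M$ which is not a multiple of $A$. Since $Z\subset\ker\Pi A$, the tensor $\Pi T$
satisfies Theorem~\ref{thm:tech}(I) with $d-1$ in place of $d$. By Lemma~\ref{lem:basic}(3),
\[
 \rank_\FFF T\le d+(n-d)+n-(d-1)+7=2n-d+8 .
\]

\medskip
We record a consequence of excluding Case 2. Given a rational slice $A$, let $t$ be the largest value of
$\dim V_\Sigma$ over the rational planes $\Sigma\in L_A$. After transposing $T$ if necessary, $t$ is at most
the largest value of $\dim W_\Sigma$ over these planes. Then \eqref{eq:right} and \eqref{eq:left} give
\begin{equation}\label{eq:orient}
 t<d,\qquad t\le\kappa,\qquad t\le y\le\max(t,k/2).
\end{equation}

\medskip\noindent\emph{Case 3: some rational slice $A$ has $k\ge2d$.}
We have $\kappa\ge k/2\ge d$. After arranging \eqref{eq:orient}, we also have $\kappa'=k-y\ge d$.
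So Theorem~\ref{thm:tech}(I) applies.

\medskip
Let $k_{\max}<2d$ be the largest corank of a rational slice. Let $\xi$ be the largest integer such that
$\dim W_\Sigma\ge\xi$ for infinitely many rational planes. Define $\eta$ in the same way using $V_\Sigma$.

\medskip\noindent\emph{Case 4: $k_{\max}\le n-r+\max(\xi,\eta)$.}
Transpose $T$ so that $\xi\ge\eta$. Then $\eta<d$, since Case 2 does not occur. Let $A$ be a general slice,
so that $h=r$. The line $L_A$ avoids the finitely many rational planes with $\dim W_\Sigma>\xi$ or
$\dim V_\Sigma>\eta$. The planes with $\dim W_\Sigma\ge\xi$ contain a curve, and this curve meets $L_A$.
Hence $\xi\le x\le\kappa$.

We verify Theorem~\ref{thm:tech}(II) with $s_0=\min(\xi,d)$ and $s_0'=\eta$. Condition (a) holds since $A$ is
general. If $y$ is attained at a rational plane, then $y\le\eta$. Otherwise $y\le k/2\le\min(\kappa,d)$.
In both cases $y\le p+s_0'$, which gives (d), and \eqref{eq:left} gives (b).
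For (c) it is enough to show $k_{\max}\le2p+s_0+s_0'$. If $p=\kappa$, then $s_0=\xi$ and
$k_{\max}\le k+\xi\le2p+s_0$. Otherwise $2p+s_0+s_0'=2d+s_0-s_0'\ge2d$.
Finally $x_0\le\xi$ and $x_0\le k<2d$, so $x_0\le2s_0$. This gives (e).

\medskip\noindent\emph{Case 5: $k_{\max}>n-r+\max(\xi,\eta)$.}
Take a rational slice $A$ with $k=k_{\max}$, and arrange \eqref{eq:orient}. Then
\[
 x_0\le\max(\xi,\eta)<r-h,\qquad \max(y,k/2)\le\min(\kappa,d).
\]
Let $U\subset\CCC^n$ be a general subspace of dimension $t$, and let $\Pi$ be the projection modulo $U$. Put
$T_1=\Pi T$ and $m=n-t$. Then $m\ge h>2d>k$. By Lemma~\ref{lem:basic}(3), it is enough to verify
Theorem~\ref{thm:tech}(II) for $T_1$ and $\Pi A$, with $s_0=s_0'=0$. Condition (a) is then trivial.
We mark the invariants of $T_1$ with the subscript~$1$.

Choose $B$ with $\dim W_{\langle A,B\rangle}=x_0$. The space $U$ meets each of $H$, $B\ker A$ and $C\ker A$ in zero.
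Hence $\ker A$, $h$ and $x_0$ are unchanged, and $T_1$ is reduced. If $\alpha\le m$, then $\Pi$ is injective on
$B\ker A+C\ker A$, so $\kappa_1=\kappa$. Otherwise $\alpha_1=m>2d$, so $\kappa_1\ge d$. In both cases
$p=\min(\kappa_1,d)\ge\max(y,k/2)$.

We now apply Lemma~\ref{lem:general}(1) to the general $m$-dimensional space of rows $U^\perp$.
First, $r_1=\min(r,m)$, which gives (e). Second, $\rank\Pi M\ge\min(\rank M,m)-1$ for every slice $M$.
So every rational slice of $T_1$ has rank at least $h-1\ge4d+4-k$. This gives (c), because $k\le2p\le2d$.
By Lemma~\ref{lem:basic}(2), it also shows that all slices of $T_1$ have rank at least $d$. Third,
\[
 \dim(V_\Sigma\cap U^\perp)\le\max(\dim V_\Sigma-t,\,0)+1\qquad(\Sigma\in L_A).
\]
Hence $m-y_1\ge n-y-1\ge4d+4-p$, which gives (d). Moreover, $y_1\le1$ if it is attained at a rational plane.
So (b) follows from \eqref{eq:left}.

\medskip
These cases cover all tensors. Together with Lemma~\ref{lem:lower}, this completes the proof.
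\end{proof}

We close with some direct consequences.

\begin{cor}
\begin{enumerate}
\item The numbers $\maxrank_\RRR(n,n,3)$ and $\maxrank_\CCC(n,n,3)$ differ by at most $10$.
\item If $n\ge44$, then every real $n\times n\times3$ tensor has rank at most $2n-1$.
\item If $n\ge45$, then $\maxrank_\FFF(n,n,3)<2n-1$.
\end{enumerate}
\end{cor}

Statement (2) includes the real tensors all of whose non-zero real combinations of slices are
non-singular. These are the tensors not covered by \cite[Theorem~4.5]{SMS}.
We have not tried to optimize the constant $10$, and we do not know whether the lower bound
$\lfloor7n/4\rfloor$ is always the exact value.

\begin{thebibliography}{9}
\bibitem{AFT}
B.~Alexeev, M.~Forbes and J.~Tsimerman,
Tensor rank: some lower and upper bounds, arXiv:1102.0072 (2011).

\bibitem{AL}
M.~D.~Atkinson and S.~Lloyd,
Bounds on the ranks of some 3-tensors,
Linear Algebra Appl.\ 31 (1980), 19--31.

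\bibitem{AS}
M.~D.~Atkinson and N.~M.~Stephens,
On the maximal multiplicative complexity of a family of bilinear forms,
Linear Algebra Appl.\ 27 (1979), 1--8.

\bibitem{BM}
J.~Buczy\'nski and M.~Micha{\l}ek,
The asymptotics of maximal rank of three-way tensors, arXiv:2611.34052 (2026).

\bibitem{JaJa}
J.~Ja'Ja',
Optimal evaluation of pairs of bilinear forms,
SIAM J.\ Comput.\ 8 (1979), 443--462.

\bibitem{Strassen}
V.~Strassen,
Rank and optimal computation of generic tensors,
Linear Algebra Appl.\ 52/53 (1983), 645--685.

\bibitem{SMS-pencil}
T.~Sumi, M.~Miyazaki and T.~Sakata,
Rank of 3-tensors with 2 slices and Kronecker canonical forms, arXiv:0808.1167 (2008).

\bibitem{SMS}
T.~Sumi, M.~Miyazaki and T.~Sakata,
About the maximal rank of 3-tensors over the real and the complex number field,
Ann.\ Inst.\ Statist.\ Math.\ 62 (2010), 807--822; arXiv:0806.4048.
\end{thebibliography}

\end{document}
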